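\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Consistent Detection of Arbitrary Distributional Change Points via Wild Binary Segmentation with the Lepage Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank statistics allow a sequence to be segmented without a model for its distribution. The WBS-Lepage procedure does this by maximising a combined Mann--Whitney and Mood statistic over random intervals. Its existing theory covers one split at one change point, gives no rate, and requires a nonzero location or scale contrast. We prove that the whole procedure, with its recursion, calibrated thresholds and pruning, is consistent for multiple changes between \emph{arbitrary} continuous distributions. No contrast condition is needed, because the Mood contrast is affine in the position of the change within an interval, with slope equal to minus the Cram\'er--von Mises discrepancy. Our bounds are non-asymptotic, and give the optimal localisation rate when the spacings are proportional to the sequence length. For general spacings we give a multiscale version which attains the minimax orders of detection and localisation, and which overestimates the number of changes with probability at most a chosen level.
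\end{abstract}

\section{Introduction}

Suppose that independent observations $Y_1,\ldots,Y_n$ are divided by unknown change points $0=\tau_0<\tau_1<\cdots<\tau_{K+1}=n$, so that
\[
Y_i\sim F_j\quad\text{for }\tau_{j-1}<i\le\tau_j,\qquad F_j\neq F_{j+1}.
\]
We wish to recover $K$ and $\tau_1,\ldots,\tau_K$, assuming only that the $F_j$ are continuous. We write $d_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)$ for the spacing at the $j$th change.

When $K=1$, convergence rates for nonparametric estimators are classical \citep{dumbgen,gombay,ferger}. For multiple changes the benchmark comes from the sub-Gaussian mean model. There, \citet{verzelen} showed that a change can be detected once its squared size times $d_j$ exceeds a multiple of $\log(en/d_j)$. It can then be located with an exponential tail, on the scale of its inverse squared size.

Several nonparametric methods adapt the wild binary segmentation (WBS) of \citet{fryz14}, or related interval searches. \citet{padilla} use the Kolmogorov--Smirnov statistic, with intervals no longer than a multiple of the minimum spacing. A factor $\log n$ appears in both their signal condition and their error bound. \citet{npid} remove it from the error bound by isolating the changes, but keep it in the signal condition. The thresholds in both theorems involve unspecified constants. \citet{zhao} obtain the correct number of changes, and vanishing relative error, for WBS with an omnibus rank statistic in high dimensions.

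Local ranks also permit finite-sample control of false detections, as shown by \citet{jang} and \citet{cui}. The optimality theory of the former is for Gaussian data. That of the latter needs a nonzero Mann--Whitney contrast, and again a signal of order $\log n$.

The WBS-Lepage procedure of \citet{ross} combines the recursive sampling of \citet{fryz20} with a statistic of the type introduced by \citet{lepage}. Proposition~2 of \citet{ross} shows that a single trimmed split satisfies $\hat\tau-\tau=o_p(n)$. It assumes one fixed change, in the bulk of the sequence, with a nonzero Mann--Whitney or Mood contrast. Consistency of the recursive procedure is left open there, and the method is presented as a detector of location and scale changes only.

The present paper proves consistency of the unmodified procedure and removes the contrast assumption. For any fixed distributions with $F_j\ne F_{j+1}$ and spacings proportional to $n$, WBS-Lepage finds all the changes with error $O_p(1)$. At level $\alpha$ it returns the correct number with limiting probability at least $(1-\alpha)^{K+1}$, and it is consistent when $\alpha$ tends to zero slowly. These statements follow from a finite-sample bound which allows small changes and growing $K$.

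We also show that a multiscale version matches the orders of \citet{verzelen}, using only ranks and an exactly calibrated threshold. Within a regular location-scale family our measure of change is equivalent to the Kolmogorov--Smirnov distance. For such changes the result therefore replaces $\log n$ by $\log(en/d_j)$ in the nonparametric signal conditions above, and gives exponential tails for the errors.

Section~\ref{sec:method} describes the procedures and states the results. Section~\ref{sec:examples} gives examples which show in what sense they are sharp. Proofs not given in the text are in the appendices.

\section{Methodology}
\label{sec:method}

\subsection{The Statistic for a Single Change Point}

Write $I=(s,e]$ for $\{s+1,\ldots,e\}$, and call $s$ and $e$ its endpoints. We say that $I$ \emph{contains} $\tau_j$ if $s<\tau_j<e$, and that it is \emph{homogeneous} if it contains no change point. For $s<k<e$ put $\ell=e-s$, $a=k-s$ and $b=e-k$. Let $z_i$ be the rank of $Y_i$ within $I$, minus $(\ell+1)/2$. For $\ell\ge3$ the Lepage statistic is
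\[
L_I(k)=\frac{12\big(\sum_{i=s+1}^k z_i\big)^2}{ab(\ell+1)}
+\frac{180\big(\sum_{i=s+1}^k\{z_i^2-(\ell^2-1)/12\}\big)^2}{ab(\ell+1)(\ell^2-4)} .
\]

Suppose that the first fraction $\theta$ of $I$ has distribution $F$ and the rest has distribution $G$. With $H_\theta=\theta F+(1-\theta)G$, the Mann--Whitney and Mood contrasts are
\[
\delta_U=\int G\,dF-\tfrac12,\qquad
\delta_M(\theta)=\int(H_\theta-\tfrac12)^2\,d(F-G).
\]
Let $\varphi(u)=\big(\sqrt{12}(u-\frac12),\ \sqrt{180}\{(u-\frac12)^2-\frac1{12}\}\big)$, and define
\[
\Delta(\theta)=\int\varphi(H_\theta)\,d(F-G)=\big(\sqrt{12}\,\delta_U,\ \sqrt{180}\,\delta_M(\theta)\big),
\qquad \kappa(F,G)=\max_{0\le\theta\le1}|\Delta(\theta)|,
\]
where $|\cdot|$ is the Euclidean norm. The assumption in \citet{ross} is that $\Delta(\theta)\ne0$ at $\theta=\lim\tau/n$.

\subsection{Wild Binary Segmentation, Thresholds and Pruning}

A \emph{test} on a segment $(p,q]$ draws $M$ fresh intervals, independently and uniformly from its subintervals of length at least 10. It computes the maximum $T$ of $L_I(k)$ over these intervals and all their split points, and rejects if $T>\gamma_\alpha(q-p)$. Here $\gamma_\alpha(\ell)$ is the $(1-\alpha)$ quantile of $T$ for $\ell$ independent observations from a common continuous distribution, on which it does not depend. We treat the quantile as exact. Segments shorter than 10 are never rejected.

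WBS-Lepage starts by testing $(0,n]$. After a rejection it records the maximising $k$ as a candidate, with ties broken by any fixed rule, and continues on $(p,k]$ and $(k,q]$. When the recursion ends, the candidates are pruned from left to right. A candidate is deleted unless a new test rejects on the segment between its current neighbours, with $0$ and $n$ serving as the outermost neighbours. The output is $\hat\tau_1<\cdots<\hat\tau_{\hat K}$.

\subsection{A Multiscale Version}
\label{sec:multi}

When some segments are very short, the interval with the largest statistic can contain several changes. Our second procedure avoids this. Let $\mathcal D$ consist of the intervals $(s,s+2^p]\subseteq(0,n]$ with $p\ge4$ and $s$ a multiple of $2^{p-2}$. Put
\[
W_I=\max_{s<k<e}\frac{L_I(k)}{\log\{en/\min(a,b)\}} .
\]
Call $I\in\mathcal D$ \emph{significant} if $W_I$ exceeds $\gamma^*_\alpha$, the $(1-\alpha)$ quantile of $\max_{I\in\mathcal D}W_I$ when $K=0$. This threshold is again distribution-free.

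\begin{enumerate}
\item Repeatedly select a shortest significant interval disjoint from those already selected, until none remains. Call the selected intervals $I_1,\ldots,I_{\hat K}$, from left to right. Let $t_j$ be the midpoint of $I_j$, with $t_0=0$ and $t_{\hat K+1}=n$.
\item Put $w_j=\lfloor\min(t_j-t_{j-1},t_{j+1}-t_j)/4\rfloor$ and form the two windows
\[
J=(t_j-w_j,\,t_j+2w_j],\qquad J'=(t_j-2w_j,\,t_j+w_j].
\]
Let $\hat\tau_j$ maximise $\max\{L_J(k),L_{J'}(k)\}$ over $|k-t_j|\le w_j/2$.
\end{enumerate}

Given the threshold, the cost is $O(n\log^2n)$. The grid is a seeded collection \citep{kovacs}. Selection of the shortest significant interval comes from \citet{not} and \citet{nsp}, and was applied to ranks by \citet{cui}. Scale-dependent thresholds followed by local refitting are used by \citet{verzelen}. The two unbalanced windows are specific to our problem: they ensure that at least one of them sees the change.

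\subsection{Theoretical Properties}

Throughout, $n\ge16$, $0<\alpha<1$ and $x\ge1$. The letters $c$ and $C$ denote positive absolute constants which may vary between occurrences. The constants $C_1$ and $C_0$ are absolute and sufficiently large, and are chosen in that order.

We begin by showing that no change is invisible to the Lepage statistic on every interval.

\begin{proposition}[Every change is visible]
\label{prop:visible}
Let $F$ and $G$ be continuous, and let $\omega=\int(F-G)^2\,dF$.
\begin{enumerate}
\item[(a)] We have $\delta_M(\theta)=\delta_M(\frac12)-(\theta-\frac12)\,\omega$. If $|\theta-\theta'|\ge1/5$, then
\[
\max\{|\Delta(\theta)|,|\Delta(\theta')|\}\ge\kappa(F,G)/10 .
\]
\item[(b)] We have $\sqrt5\,\|F-G\|_\infty^3\le\sqrt{45}\,\omega\le\kappa(F,G)\le C\|F-G\|_\infty$.
\item[(c)] Suppose that $F$ has a continuous density $f$ with $(1+|y|)f(y)$ bounded. There is $c_F>0$ such that $\kappa(F,G)\ge c_F\|F-G\|_\infty$ for every $G$ in the location-scale family of $F$.
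\end{enumerate}
\end{proposition}

\begin{proof}
Put $D=F-G$, so that $H_\theta=G+\theta D$. Since $D$ is continuous and vanishes at $\pm\infty$, we have $\int D^2\,dD=0$. Hence $\int D^2\,dH_\theta=\omega$ for every $\theta$. Integration by parts gives
\[
\delta_M'(\theta)=\int(H_\theta-\tfrac12)\,d(D^2)=-\int D^2\,dH_\theta=-\omega .
\]
Thus $\Delta$ is affine. Each of its values on $[0,1]$ is a linear combination of $\Delta(\theta)$ and $\Delta(\theta')$ with coefficients at most 5 in modulus. This proves (a).

By (a), $\max_\theta|\delta_M(\theta)|\ge\omega/2$, which is the middle inequality in (b). The last inequality follows from $\Delta(\theta)=-\int D\,\varphi'(H_\theta)\,dH_\theta$. The first is a standard comparison. By symmetry suppose that $D(y_0)=\|D\|_\infty=\rho$. Then $F(y_0)\ge\rho$, and $D(y)\ge\rho-\{F(y_0)-F(y)\}$ for $y\le y_0$. Therefore $\omega\ge\int_0^\rho(\rho-t)^2dt=\rho^3/3$.

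For (c), write $G(y)=F(y+\beta_1+\beta_2y)$ with $\beta_2>-1$. For $|\beta|\le1/4$ the assumption on $f$ gives $\|D\|_\infty\le C_F|\beta|$. Also $-D(y)=(\beta_1+\beta_2y)f(y)+o(|\beta|)$ for each $y$. By bounded convergence,
\[
\Delta(1)=\int(\beta_1+\beta_2y)\,\varphi'(F(y))f(y)^2\,dy+o(|\beta|).
\]
The determinant of this linear map of $\beta$ is a positive multiple of $\operatorname{Cov}\{X,F(X)\}$, where $X$ has density proportional to $f^2$. The covariance is positive, since $F$ is nondecreasing and $F(X)$ is not constant. This proves (c) near $\beta=0$. Elsewhere $\|D\|_\infty$ is bounded below, by the convergence of types theorem, and (b) applies.
\end{proof}

The dependence of rank effects on sample proportions is usually regarded as a defect \citep{brunner}. Here it is useful, since random intervals vary the proportion automatically. That $\omega$ can be expressed through the ordering of a few observations goes back to \citet{lehmann}.

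For $K\ge1$, let $\Delta_j$ and $\kappa_j$ refer to the pair $(F_j,F_{j+1})$, and put
\[
\kappa=\min_j\kappa_j,\qquad d=\min_jd_j,\qquad R=n/d.
\]
Proposition~\ref{prop:visible} shows that $0<\kappa_j\le C$ always holds. Before treating the recursion, we sharpen the single-split result of \citet{ross}. No trimming is required.

\begin{proposition}[Single-split error bound]
\label{prop:single}
Let $K=1$ and $\sigma=|\Delta_1(\tau_1/n)|$. Let $\hat\tau$ maximise $L_{(0,n]}$ over any set of split points which includes $\tau_1$. If $\sigma^2d\ge C_0(x+\log\log n)$, then
\[
\Pr\{\sigma^2|\hat\tau-\tau_1|\ge C_1x\}\le4e^{-x}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:single}. Our main result concerns the complete algorithm.

\begin{proposition}[Consistency of WBS-Lepage]
\label{prop:main}
Let $K\ge1$. Put $r_j=C_1R^3x/\kappa_j^2$ and $r=\max_jr_j$, and define
\[
\mathcal S=\{\hat K=K\text{ and }|\hat\tau_j-\tau_j|<r_j\text{ for all }j\},\qquad
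\eta=CK\big\{e^{-x}+Ke^{-M/(128R^2)}\big\}.
\]
\begin{enumerate}
\item[(a)] Suppose that $\kappa^2d\ge C_0\{R^3x+\log(\alpha^{-1}M\log n)\}$. With the thresholds $\gamma_\alpha$,
\[
\Pr(\mathcal S)\ge(1-\alpha)^{K+1}-\eta-CKMr/d .
\]
If the test has actual size at least $\alpha'$ for every segment length in $[d/2,n]$, then there are more than $K$ candidates before pruning with probability at least $1-(1-\alpha')^{K+1}-\eta-CKMr/d$.
\item[(b)] Suppose instead that a single threshold $\gamma$ is used, with $C_0(r+\log n)\le\gamma\le\kappa^2d/C_0$. Then $\Pr(\mathcal S)\ge1-\eta$, however large $M$ is.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:main}, has to deal with two difficulties. First, the winning interval may contain several changes, and its rank scores depend on all the distributions involved. We therefore keep the observed scores, and use the curvature of the standardising factor to push the maximiser towards a change point. Secondly, the final segments have estimated endpoints, so the calibration does not apply to them directly. We couple their tests to independent tests on the true segments.

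\begin{corollary}
\label{cor:main}
Let $K\ge1$ be fixed and let $d/n$ be bounded away from zero. Suppose that $M\to\infty$, $\alpha\to\alpha_0\in[0,1)$ and
\[
\frac{n\kappa^2}{M+\log\log n+\log(1/\alpha)}\to\infty .
\]
Then, for every sequence $A_n\to\infty$, WBS-Lepage satisfies
\[
\liminf_{n\to\infty}\Pr\Big\{\hat K=K,\ \max_j\kappa_j^2|\hat\tau_j-\tau_j|\le A_n\Big\}\ge(1-\alpha_0)^{K+1}.
\]
In particular, fix any continuous distributions with $F_j\ne F_{j+1}$. If $M\to\infty$, $\alpha\to0$ and $M+\log(1/\alpha)=o(n)$, then $\Pr(\hat K=K)\to1$ and $\max_j|\hat\tau_j-\tau_j|=O_p(1)$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:main}(a) with $x\to\infty$ so slowly that $C_1R^3x\le A_n$ and $Mx/(n\kappa^2)\to0$. For fixed distributions, $\kappa$ is a positive constant by Proposition~\ref{prop:visible}(b).
\end{proof}

The factor $R^3$ makes Proposition~\ref{prop:main} uninformative for very short segments. Given enough intervals, the unmodified algorithm still finds every change at logarithmic spacing, and pruning limits the number of extra estimates.

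\begin{proposition}[Closely spaced changes]
\label{prop:close}
Put $m_j=C_0\{\kappa_j^{-2}\log(n/\alpha)+n\sqrt{(\log n)/M}\}$, and suppose that $m_j\le d_j$ for all $j$. With probability at least $1-n^2\alpha-2/n$, WBS-Lepage gives $K\le\hat K\le2K$, and every $\tau_j$ is at distance less than $m_j/2$ from an estimate.
\end{proposition}

The multiscale version recovers $K$ exactly, with no dependence on $R$.

\begin{proposition}[Optimal orders at all spacings]
\label{prop:multi}
Consider the procedure of Section~\ref{sec:multi}.
\begin{enumerate}
\item[(a)] For every configuration of changes, with probability at least $1-\alpha$ every significant interval contains a change point. Hence $\Pr(\hat K>K)\le\alpha$.
\item[(b)] Suppose that for each $j$ there is $0<m_j\le d_j$ with
\begin{equation}
\kappa_j^2m_j\ge C_0\{\log(e/\alpha)\log(en/m_j)+x\}.
\label{eq:energy}
\end{equation}
Then there is an event $\mathcal A$ of probability at least $1-\alpha-e^{-x}$ on which $\hat K=K$, and each $I_j$ contains $\tau_j$ and has length at most $m_j/32$. Moreover, for all $j$ and all $y\ge1$,
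\[
\Pr\big(\mathcal A\cap\{\kappa_j^2|\hat\tau_j-\tau_j|\ge C_1y\}\big)\le e^{-y}.
\]
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:rest}. Proposition~\ref{prop:multi}(a) uses the pivotality argument of \citet[Theorems 2 and 4]{cui}; the new content is part (b).

\section{Examples}
\label{sec:examples}

\subsection{A Change with No Location or Scale Contrast}

Let $\psi(u)=u(1-u)\{1-5u(1-u)\}$ on $[0,1]$, and $\psi=0$ elsewhere. Its derivative on $[0,1]$ is a shifted Legendre polynomial, so $|\psi'|\le1$. Also $\int\psi=\int u\psi=0$, $\int\psi^2=1/630$ and $\|\psi\|_\infty=1/16$. For $0<t\le1$, define distribution functions on $[0,1]$ by
\[
F(y)=y+t\psi(y/t),\qquad G(y)=y-t\psi(y/t).
\]
Here $H_{1/2}$ is uniform, and integration by parts gives $\delta_U=\delta_M(\frac12)=0$. For a change in the middle of the sequence, the limiting criterion of \citet{ross} is therefore identically zero. Corollary~\ref{cor:main} nevertheless applies.

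In this example $\|F-G\|_\infty=t/8$, $\omega=2t^3/315$ and $\kappa=\sqrt{45}\,\omega$. The middle inequality of Proposition~\ref{prop:visible}(b) is thus attained, and the exponent 3 cannot be lowered.

\subsection{Lower Bounds}

Standard arguments \citep{chan,verzelen} show that the orders in Proposition~\ref{prop:multi} cannot be improved for fixed $\alpha$. Let $F$ be uniform on $[0,1]$, and let $G$ have density $1+\varepsilon\sqrt{12}(y-\frac12)$, where $0<\varepsilon\le1/2$. Then $\varepsilon\le\kappa(F,G)\le C\varepsilon$ and $\chi^2(G\|F)=\varepsilon^2$.

For detection, let $B=\lfloor n/m\rfloor-2\ge1$. For $i=1,\ldots,B$, consider the model with distribution $G$ on $(im,(i+1)m]$ and $F$ elsewhere. Each has $K=2$ and $d=m$. Their uniform mixture has $\chi^2$ divergence $\{(1+\varepsilon^2)^m-1\}/B$ from the model with no change. If $\varepsilon^2m\le\frac12\log B$, the total variation distance is at most $B^{-1/4}/2$. Every estimator of $K$ then errs with probability at least $1/4$ under one of these $B+1$ models.

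For localisation, consider a single change from $F$ to $G$, at either $\tau$ or $\tau+m$. The Kullback--Leibler divergence of the first model from the second is at most $m\varepsilon^2$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-m\varepsilon^2}$. Under one of the models, any estimator therefore has error at least $m/2$ with probability at least $\frac14e^{-m\varepsilon^2}$. This matches both the scale $\kappa_j^{-2}$ and the exponential tail.

\subsection{The Effect of a Fixed Level}

Proposition~\ref{prop:main}(a) identifies $1-(1-\alpha)^{K+1}$ as the limiting probability of oversegmentation before pruning, when the tests have size $\alpha$. For $\alpha=0.05$ and $K=2,6,9$ this equals $0.14$, $0.30$ and $0.40$. In the three Normal models of \citet{ross} where changes are rarely missed (interval, fms and dhk), the reported frequencies of overestimation are $0.10$, $0.32$ and $0.37$. Those experiments include pruning and use sample sizes too small for our bounds, so the agreement is only indicative.

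\section{Conclusion}

Although WBS-Lepage was designed for location and scale, its search over intervals makes it consistent for every change between continuous distributions. With spacings proportional to $n$ it attains the optimal localisation rate as it stands. A multiscale version attains the optimal orders of detection and localisation at all spacings.

Some limitations remain. Optimality is in terms of $\kappa_j$ and up to constants. For changes in shape alone, $\kappa_j$ can be as small as the cube of the Kolmogorov--Smirnov distance, and an omnibus statistic may then need far fewer observations. We do not claim that the factor $R^3$ is sharp. At logarithmic spacing, we have proved only $K\le\hat K\le2K$ for the unmodified algorithm.

\appendix

\section{Preliminary lemmas}

For $0\le u\le v\le n$ put
\[
N(u,v)=N(v,u)=\sup_y\Big|\sum_{i=u+1}^v\{\mathbf 1(Y_i\le y)-\Pr(Y_i\le y)\}\Big| .
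\]
Call a point $u$ \emph{$\lambda$-regular} if $N(u,v)^2\le\lambda|v-u|$ for all $v$.

\begin{lemma}
\label{lem:noise}
Fix $u$, $x\ge1$ and $r>0$. Each of the following holds with probability at least $1-e^{-x}$.
\begin{enumerate}
\item[(N1)] The point $u$ is $\lambda$-regular with $\lambda=C(x+\log\log n)$.
\item[(N2)] $N(u,v)\le C|v-u|\sqrt{x/r}$ whenever $|v-u|\ge r$.
\item[(N3)] $N(v,w)^2\le C(w-v)[x+\log\{en/(w-v)\}]$ for all $v<w$.
\end{enumerate}
\end{lemma}

\begin{proof}
After symmetrisation, and conditionally on the data, the supremum over $y$ is the maximum modulus of a simple random walk. Doob's $L^2$ inequality thus gives $EN(u,u+m)^2\le16m$. The process $N(u,v)$, $v\ge u$, is a submartingale, so a second application gives $E\max_{u\le v\le u+m}N(u,v)\le8\sqrt m$. Changing one observation alters this maximum by at most 1. By the bounded differences inequality, applied on each side of $u$,
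\[
\Pr\Big\{\max_{|v-u|\le m}N(u,v)>9\sqrt{mt}\Big\}\le2e^{-t}\qquad(m>0,\ t\ge1).
\]
For (N1), use $m=2^i\le2n$ and $t=x+\log\log n$. For (N2), use $m=2^{i+1}r$ and $t=2^ix$ to cover $2^ir\le|v-u|<2^{i+1}r$, for $i\ge0$.

For (N3), suppose that $2^i\le w-v<2^{i+1}$. Some multiple $u$ of $2^i$ lies in $[v,w]$, and $N(v,w)\le N(u,v)+N(u,w)$. Use $m=2^{i+1}$ and $t=x+2\log(en/2^i)$ at each of the at most $2n/2^i$ such multiples.

In each case the failure probabilities sum to at most $Ce^{-x}$. Replacing $x$ by a constant multiple removes the factor $C$.
\end{proof}

We next write the statistic in terms of scores. Fix $I=(s,e]$, with empirical distribution function $\hat H$. Put $g=\varphi_\ell\circ\hat H$, where
\[
\varphi_\ell(u)=\left(\frac{\ell u-(\ell+1)/2}{\sqrt{\ell(\ell+1)/12}},\
\frac{\{\ell u-(\ell+1)/2\}^2-(\ell^2-1)/12}{\sqrt{\ell(\ell+1)(\ell^2-4)/180}}\right).
\]
There is an absolute constant $V\ge1$ such that, for all $\ell\ge3$, the function $\varphi_\ell$ on $[0,1]$ is bounded by $V$, is $V$-Lipschitz, and is within $V/\ell$ of $\varphi$. Let
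\[
S(k)=\sum_{i=s+1}^kg(Y_i),\qquad h(k)=\sqrt{(k-s)(e-k)/\ell}.
\]
Then $S(s)=S(e)=0$, and
\begin{equation}
\sqrt{L_I(k)}=\frac{|S(k)|}{h(k)}
=h(k)\Big|\frac1a\sum_{i=s+1}^kg(Y_i)-\frac1b\sum_{i=k+1}^eg(Y_i)\Big| .
\label{eq:cusum}
\end{equation}
We set $L_I(s)=L_I(e)=0$. Note that $\min(a,b)/2\le h(k)^2\le\min(a,b)$ and $h(k)\le\sqrt\ell/2$.

For $Y_i\sim F_j$ put $\mu_i=\int g\,dF_j$, with $g$ held at its observed value. The step function $g$ has total variation at most $V$. Summation by parts therefore gives the pathwise bound
\begin{equation}
\Big|\sum_{i=u+1}^v\{g(Y_i)-\mu_i\}\Big|\le VN(u,v)\qquad(s\le u<v\le e).
\label{eq:bv}
\end{equation}
This holds for all intervals at once, although $g$ depends on the data. Dominating a random criterion by a fixed empirical-process norm is an idea of \citet{dumbgen}.

\begin{lemma}
\label{lem:size}
Suppose that $N(s,k)^2\le\lambda a$ and $N(k,e)^2\le\lambda b$, where $\lambda\ge1$.
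\begin{enumerate}
\item[(a)] If all but at most $m$ observations in $I$ belong to one true segment, then $\sqrt{L_I(k)}\le2V(\sqrt\lambda+\sqrt m)$.
\item[(b)] If $k=\tau_j$ is the only change point in $I$, then $\sqrt{L_I(k)}\ge h(k)|\Delta_j(a/\ell)|-5V\sqrt\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:bv}, replacing each $g(Y_i)$ by $\mu_i$ changes the last expression in \eqref{eq:cusum} by at most $2V\sqrt\lambda$. The result has the form $|\sum c_i\mu_i|$, with $\sum c_i=0$ and $\sum c_i^2=1$. In case (a), subtract the common value of $\mu_i$ on the main segment. The Cauchy--Schwarz inequality then bounds the result by $2V\sqrt m$.

In case (b) the result equals $h(k)|\int g\,d(F_j-F_{j+1})|$. With $\theta=a/\ell$ we have $\|\hat H-H_\theta\|_\infty=N(s,e)/\ell\le2\sqrt{\lambda/\ell}$, so $|g-\varphi\circ H_\theta|\le3V\sqrt{\lambda/\ell}$. The integral is thus within $6V\sqrt{\lambda/\ell}$ of $\Delta_j(\theta)$. Now use $h(k)\le\sqrt\ell/2$.
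\end{proof}

Apply part (a) with $m=0$ to a sequence with no change. Using (N1) at the $2M$ sampled endpoints, or (N3) for all intervals, we obtain
\begin{equation}
\gamma_\alpha(\ell)\le C\min\{\log(\alpha^{-1}M\log n),\ \log(n/\alpha)\}\quad(10\le\ell\le n),
\qquad\gamma_\alpha^*\le C\log(e/\alpha).
\label{eq:thresholds}
\end{equation}

The next lemma gives all our localisation bounds. It allows any number of changes in $I$. It can be viewed as a quantitative, pathwise form of the fact that a noiseless CUSUM peaks at a change point \citep{venkatraman}.

\begin{lemma}
\label{lem:curve}
Let $s\le u<k<v\le e$, with $(u,v]$ homogeneous. Suppose that $\Lambda=L_I(k)$ is at least $\max\{L_I(u),L_I(v)\}$.
\begin{enumerate}
\item[(a)] We have
\[
\max\Big\{\frac{N(u,k)}{k-u},\frac{N(k,v)}{v-k}\Big\}\ge\frac{\sqrt\Lambda\,(v-u)}{2V\ell^{3/2}} .
\]
\item[(b)] If $u=s$, $N(s,k)^2\le\lambda a$ and $\Lambda\ge16V^2\lambda$, then
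\[
\frac{N(k,v)}{v-k}\ge\frac{\sqrt\Lambda}{4Vh(k)} .
\]
The mirror image holds when $v=e$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\Lambda>0$. For a function $f$ write
\[
Qf=\frac{f(k)-f(u)}{k-u}-\frac{f(v)-f(k)}{v-k}.
\]
Take $f(t)=\langle S(t),S(k)\rangle/|S(k)|$. By \eqref{eq:cusum}, $f\le\sqrt\Lambda\,h$ at $u$ and $v$, with equality at $k$. Hence $Qf\ge\sqrt\Lambda\,Qh$. Since $\mu_i$ is constant on $(u,v]$, it cancels from $Qf$, and \eqref{eq:bv} gives
\begin{equation}
\sqrt\Lambda\,Qh\le V\Big\{\frac{N(u,k)}{k-u}+\frac{N(k,v)}{v-k}\Big\}.
\label{eq:Q}
\end{equation}
Direct differentiation gives $h''=-1/(4h^3)\le-2\ell^{-3/2}$. So $h(t)+\ell^{-3/2}t^2$ is concave on $[s,e]$, and $Qh\ge(v-u)\ell^{-3/2}$. This proves (a).

If $u=s$, concavity gives $Qh\ge h(k)/a-h'(k)=1/\{2h(k)\}$. The first term on the right of \eqref{eq:Q} is at most $V\sqrt{\lambda/a}\le\sqrt\Lambda/\{4h(k)\}$. Subtracting it proves (b).
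\end{proof}

\begin{lemma}
\label{lem:cover}
Let $20\le m\le d_j$, $p\le\tau_j-m/2$ and $q\ge\tau_j+m/2$. With probability at least $1-\exp\{-Mm^2/(128n^2)\}$, a test on $(p,q]$ draws an interval $(s,e]$ which contains only the change point $\tau_j$ and satisfies
\begin{equation}
h(\tau_j)\,\Big|\Delta_j\Big(\frac{\tau_j-s}{e-s}\Big)\Big|\ge\frac{\kappa_j\sqrt m}{40}.
\label{eq:cover}
\end{equation}
\end{lemma}

\begin{proof}
Consider the intervals with $\tau_j-s\in[m/8,m/4]$ and $e-\tau_j\in[3m/8,m/2]$, and their reflections about $\tau_j$. All have length at least 10, contain only $\tau_j$, and have $h(\tau_j)\ge\sqrt m/4$. The proportion $(\tau_j-s)/(e-s)$ is at most $2/5$ in the first family and at least $3/5$ in the second. By Proposition~\ref{prop:visible}(a), in at least one family every member has $|\Delta_j|\ge\kappa_j/10$. Each family has at least $(m/16)^2$ members, out of at most $n^2/2$ possible draws.
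\end{proof}

\section{Proof details for Proposition~\ref{prop:single}}
\label{app:single}

Write $\tau=\tau_1$ and $\lambda=C(x+\log\log n)$. With probability at least $1-4e^{-x}$, the points $0,\tau,n$ are $\lambda$-regular and (N2) holds at $\tau$ with $r=C_1x/\sigma^2$. Since $h(\tau)^2\ge d/2$, Lemma~\ref{lem:size}(b) and the signal condition give
\[
\Lambda:=L_{(0,n]}(\hat\tau)\ge L_{(0,n]}(\tau)\ge\sigma^2h(\tau)^2/4>32V^2\lambda .
\]
Suppose that $m=|\hat\tau-\tau|>0$. Lemma~\ref{lem:curve}(b) gives $N(\tau,\hat\tau)/m\ge\sqrt\Lambda/\{4Vh(\hat\tau)\}$. As $h^2$ is 1-Lipschitz, $h(\hat\tau)^2\le h(\tau)^2+m$.

If $m\ge h(\tau)^2$, then $N(\tau,\hat\tau)^2\ge m\Lambda/(32V^2)>\lambda m$, contradicting the regularity of $\tau$. Hence $h(\hat\tau)^2\le2h(\tau)^2$, and $N(\tau,\hat\tau)/m\ge\sigma/(12V)$. For large $C_1$, (N2) now forces $m<r$. \qed

\section{Proof details for Proposition~\ref{prop:main}}
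\label{app:main}

In both parts the assumptions imply $d\ge40$ and $r\le d/4$. Call a segment $(p,q]$ \emph{admissible} if $|p-\tau_i|\le r$ and $|q-\tau_{i'}|\le r$ for some $0\le i<i'\le K+1$. Its \emph{inner} change points are the $\tau_j$ with $i<j<i'$.

An admissible segment has length $\ell\ge d/2$. It has $(\ell-9)(\ell-8)/2\ge\ell^2/8$ subintervals of length at least 10. Consequently,
\begin{equation}
\Pr(\text{a given point is an endpoint of a given draw})\le8/\ell\le16/d .
\label{eq:endpoint}
\end{equation}
We first prove (a), in three steps.

\paragraph{Step 1: good tests.}
Take $\lambda=C\{x+\log(MR)+\log\log n\}$, and let $B$ be the set of points which are not $\lambda$-regular. By (N1), $E|B|\le(n+1)e^{-x}/(MR)$. Call a test on an admissible segment \emph{good} if
\begin{enumerate}
\item[(i)] every draw lies within $(\tau_i,\tau_{i'}]$;
\item[(ii)] no draw has an endpoint in $B$;
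\item[(iii)] for every inner $\tau_j$, some draw is as in Lemma~\ref{lem:cover} with $m=d$.
\end{enumerate}
Condition on the data and all earlier draws. By \eqref{eq:endpoint} and Lemma~\ref{lem:cover}, the test fails to be good with probability at most
\begin{equation}
32Mr/d+16M|B|/d+Ke^{-M/(128R^2)} .
\label{eq:bad}
\end{equation}
The middle term has expectation at most $32e^{-x}$.

\paragraph{Step 2: a good test finds a new change point.}
Let $\mathcal E$ be the event that, for every $j$, (N2) holds at $\tau_j$ with both radii $r_j$ and $r$. Then $\Pr(\mathcal E)\ge1-2Ke^{-x}$. On $\mathcal E$, consider a good test on a segment which has an inner change point. By (ii), (iii), Lemma~\ref{lem:size}(b) and the signal condition,
\begin{equation}
\sqrt T\ge\kappa_j\sqrt d/40-5V\sqrt\lambda\ge\kappa_j\sqrt d/80
\qquad\text{for every inner }\tau_j .
\label{eq:signal}
\end{equation}
By \eqref{eq:thresholds} the test rejects, and also $T\ge16V^2\lambda$.

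Let $I$ and $k$ attain the maximum. We claim that $I$ contains a change point $\tau_j$ with
\begin{equation}
N(\tau_j,k)\ge|k-\tau_j|\,\frac{\sqrt T\,d}{2Vn^{3/2}} .
\label{eq:near}
\end{equation}
This is trivial if $k$ is a change point. Otherwise let $(u,v]$ be the largest homogeneous subinterval of $I$ with $u<k<v$. By Lemma~\ref{lem:size}(a), it is not all of $I$. If neither $u$ nor $v$ is an endpoint of $I$, then both are change points and $v-u\ge d$, so Lemma~\ref{lem:curve}(a) gives \eqref{eq:near}. If exactly one is an endpoint of $I$, then Lemma~\ref{lem:curve}(b) gives \eqref{eq:near}, because $h(k)\le\sqrt n/2$ and $d\le n$.

By (i), this $\tau_j$ is inner, so \eqref{eq:signal} applies to it. Hence
\[
N(\tau_j,k)\ge|k-\tau_j|\,\frac{\kappa_j}{160VR^{3/2}} .
\]
Since $\sqrt{x/r_j}=\kappa_j/(C_1^{1/2}R^{3/2})$, (N2) forces $|k-\tau_j|<r_j$ when $C_1$ is large. Both new segments are admissible. Between them they have the same inner change points as before, except for $\tau_j$.

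Different tests use independent draws, so we may postpone all tests on segments without inner change points. On $\mathcal E$, if the first $K$ tests are good, they produce candidates $k_1<\cdots<k_K$ with $|k_j-\tau_j|<r_j$. Put $k_0=0$ and $k_{K+1}=n$.

Now draw in advance the $K$ pruning tests on $(k_{j-1},k_{j+1}]$. Each of these segments is admissible and has an inner change point, so its test rejects if it is good. Let $\mathcal G$ be the event that $\mathcal E$ holds and all $2K$ tests are good. Applying \eqref{eq:bad} to the first test which is not good gives
\[
\Pr(\mathcal G^c)\le\eta+CKMr/d .
\]
On $\mathcal G$, the event $\mathcal S$ holds provided that none of the $K+1$ postponed tests rejects.

\paragraph{Step 3: the postponed tests.}
Let $P_j=(\tau_{j-1},\tau_j]$, for $j=1,\ldots,K+1$. Let $\mathcal P_j$ be the non-random collection of segments whose endpoints are within $r$ of the corresponding endpoints of $P_j$.

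The total variation distance between the uniform distributions on two finite sets is the fraction of the larger set lying outside the smaller. By \eqref{eq:endpoint}, the laws of $M$ draws from $P_j$ and from any $P\in\mathcal P_j$ are therefore within distance $\zeta=32Mr/d$.

On $\mathcal G$ we have $(k_{j-1},k_j]\in\mathcal P_j$. Conditionally on the data and earlier draws, couple the draws on this segment maximally with $M$ uniform draws from $P_j$, independently over $j$. Off $\mathcal G$, simply generate independent draws from each $P_j$. The conditional law of these auxiliary draws does not depend on the conditioning. They are thus independent of the data and of each other. The resulting statistics $T_1^*,\ldots,T_{K+1}^*$ use disjoint true segments, so they are independent and have their exact null distributions.

Let $\underline\gamma_j$ be the smallest value of $\gamma_\alpha(|P|)$ over $P\in\mathcal P_j$. Apply the same coupling to $P_j$ and a minimising $P$, in a sequence with no change. This shows that $\Pr(T_j^*>\underline\gamma_j)\le\alpha+\zeta$. By independence,
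\[
\Pr(T_j^*\le\underline\gamma_j\text{ for all }j)\ge(1-\alpha)^{K+1}-(K+1)\zeta .
\]
If this event and $\mathcal G$ occur and all the couplings succeed, no postponed test rejects. Hence
\[
\Pr(\mathcal S)\ge(1-\alpha)^{K+1}-\Pr(\mathcal G^c)-2(K+1)\zeta,
\]
which is the first assertion of (a).

For the second, let $\overline\gamma_j$ be the largest threshold over $\mathcal P_j$. The same argument gives $\Pr(T_j^*>\overline\gamma_j)\ge\alpha'-\zeta$. So some $T_j^*$ exceeds $\overline\gamma_j$ with probability at least $1-(1-\alpha')^{K+1}-(K+1)\zeta$. On $\mathcal G$, with successful couplings, this produces an extra candidate.

\paragraph{Part (b).}
Work on $\mathcal E$ and the event (N3). Every point is then $\lambda$-regular with $\lambda=C(x+\log n)$. Since $r\ge x$, we have $\lambda\le C\gamma/C_0$. Now call a test good if (iii) holds.

For a good test on an admissible segment with an inner change point, \eqref{eq:signal} and \eqref{eq:near} hold as before. In particular $T\ge\kappa^2d/6400>\gamma$, and (N2) with radius $r$ gives $|k-\tau_j|<r$. If $\tau_j$ were not inner, $k$ would be within $2r$ of an endpoint of $I$. Then \eqref{eq:cusum} would give $T\le4V^2h(k)^2\le8V^2r<\gamma$, a contradiction. So $\tau_j$ is inner, and the rest of Step 2 applies with $\Pr(\mathcal G^c)\le\eta$.

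In a postponed segment, all but at most $2r$ observations belong to one true segment. Lemma~\ref{lem:size}(a) gives $T\le8V^2(\lambda+2r)\le\gamma$, so no postponed test rejects. \qed

\section{Proof details for Propositions~\ref{prop:close} and~\ref{prop:multi}}
\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
There are at most $n^2/2$ segments of length at least 10. For each, draw two tests in advance, one for the recursion and one for pruning. Neither stage tests a segment twice. By Lemmas~\ref{lem:noise} and~\ref{lem:cover}, the following hold together with probability at least $1-n^2\alpha-2/n$:
\begin{itemize}
\item no test on a homogeneous segment rejects;
\item every point is $\lambda$-regular with $\lambda=C\log n$;
\item for every $j$, every test with $p\le\tau_j-m_j/2$ and $q\ge\tau_j+m_j/2$ has a draw as in Lemma~\ref{lem:cover} with $m=m_j$.
\end{itemize}
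By Lemma~\ref{lem:size}(b), \eqref{eq:cover} and \eqref{eq:thresholds}, every test of the last kind rejects.

Each segment left by the recursion is shorter than 10 or has passed a test. Pruning preserves this property, since two segments are merged only when their union is not rejected. So each interval $(\tau_j-m_j/2,\tau_j+m_j/2)$ includes a final estimate. These intervals are disjoint, and hence $\hat K\ge K$.

Put $\hat\tau_0=0$ and $\hat\tau_{\hat K+1}=n$. Each $\hat\tau_i$ survived because a test rejected on a subinterval of $(\hat\tau_{i-1},\hat\tau_{i+1}]$. This interval must therefore contain a change point. A change point is contained in at most two such intervals, so $\hat K\le2K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
For $Y_i\sim F_j$ put $U_i=F_j(Y_i)$. The $U_i$ are independent and uniform. On every homogeneous interval they almost surely have the same ranks as the $Y_i$. The largest $W_I$ over homogeneous $I\in\mathcal D$ is thus at most $\max_{I\in\mathcal D}W_I$ computed from the $U_i$. This proves (a). For (b), let $\mathcal A$ be the intersection of the event in (a) with (N3), and work on $\mathcal A$.

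\emph{Detection.} By \eqref{eq:energy}, $m_j\ge512$. Choose $p\ge4$ with $m_j/64<2^p\le m_j/32$. Two intervals of this length in $\mathcal D$ contain $\tau_j$ at proportions $\theta\in[1/4,1/2)$ and $\theta+1/4$. They contain no other change point, and have $\min(a,b)\ge m_j/256$ at $k=\tau_j$. By Proposition~\ref{prop:visible}(a), one of them, say $D_j$, has $|\Delta_j|\ge\kappa_j/10$.

Lemma~\ref{lem:size}(b), with $\lambda=C\{x+\log(en/m_j)\}$, gives $L_{D_j}(\tau_j)\ge c\kappa_j^2m_j$. By \eqref{eq:energy} and \eqref{eq:thresholds}, $D_j$ is significant. It therefore meets a selected interval which is no longer than itself. That interval lies within $d_j/16$ of $\tau_j$ and contains a change point, which can only be $\tau_j$. Since $\hat K\le K$, it follows that $\hat K=K$, and that $I_j$ contains $\tau_j$ and has length at most $m_j/32$.

\emph{Localisation.} We have $|t_j-\tau_j|\le d_j/64$ for every $j$. Each gap $t_{j+1}-t_j$ is thus between $31/32$ and $33/32$ times the true gap, and $d_j/5\le w_j\le d_j/3$. It follows that $|\tau_j-t_j|\le w_j/2$, and that both windows contain $\tau_j$ and no other change point.

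Every permitted split has $\min(a,b)\ge d_j/10$ in both windows. By (N3), the noise assumptions of Lemmas~\ref{lem:size} and~\ref{lem:curve}(b) hold at all these splits, with $\lambda=C\{x+\log(en/d_j)\}$. By \eqref{eq:energy}, $\lambda\le C\kappa_j^2d_j/C_0$.

The proportions at which $\tau_j$ divides the two windows differ by $1/3$. By Proposition~\ref{prop:visible}(a) and Lemma~\ref{lem:size}(b), the maximum $\Lambda$ which defines $\hat\tau_j$ satisfies $\Lambda\ge c\kappa_j^2d_j\ge16V^2\lambda$. In the window attaining it, the statistic at $\hat\tau_j$ is at least that at $\tau_j$, and $h\le\sqrt{d_j}$. Lemma~\ref{lem:curve}(b) therefore gives
\[
N(\tau_j,\hat\tau_j)\ge c\kappa_j|\hat\tau_j-\tau_j| .
\]
Finally, apply (N2) at $\tau_j$, with $y$ in place of $x$ and radius $C_1y/\kappa_j^2$. For large $C_1$, it excludes $|\hat\tau_j-\tau_j|\ge C_1y/\kappa_j^2$ outside an event of probability at most $e^{-y}$.
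\end{proof}

\end{document}
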